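# Pushing Filters to the Limit: Exact Static Filtering for Datalog with Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Static filtering* optimises a Datalog program by pushing conditions on its output into its recursive rules. With arithmetic built-ins, one either fixes a finite stock of conditions and loses precision, or generates conditions as needed and risks non-termination. We determine when this choice can be avoided. Consider negation-free programs whose built-ins come from a finite set of linear equations and inequalities over the natural numbers. A test on the coefficients places this set in one of four classes:

1. Exact propagation always terminates.
2. Propagation may diverge, but its limit is a computable Presburger formula.
3. Membership in the limit is decidable, but for some program no logic with decidable entailment expresses the limit.
4. No such logic exists, and even the relevance of a single fact is undecidable.

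The second class contains $x\le y+z$, and the fourth contains the single inequality $2x+2y\le 3z$. For linear inequalities over the integers, we likewise determine when propagation terminates and when its limit can be computed in a decidable logic. The negative results follow from two criteria that apply to arbitrary built-ins.

## 1 Introduction

A bottom-up Datalog engine can spend most of its time on facts that contribute nothing to the output. *Static filtering*, due to Kifer and Lozinskii [18], avoids such facts by moving selection conditions from the output towards the input, without looking at the data. Hanisch and Krötzsch [11] recently generalised the method to arbitrary built-in predicates and showed that it can speed up current systems by orders of magnitude.

Their algorithm terminates because it draws its conditions from a finite set of filter predicates chosen by the implementer. Anything that these predicates cannot express is lost. The older technique of *constraint pushing* [17, 27] creates new conditions whenever it needs them. It loses nothing, but it may run forever.

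**Example 1.** Consider the following program over the natural numbers, with input predicates $s$ and $e$:

$$\begin{aligned}
p(x,y)&\leftarrow s(x,y)\\
p(x,y)&\leftarrow p(x',y')\wedge e(x',y',x,y)\wedge x'\le x+1\wedge y'\le y\wedge y'\le x\\
\mathit{out}(x,y)&\leftarrow p(x,y)\wedge x\le 3\wedge y\le 7
\end{aligned}$$

The last rule needs the $p$-facts with $x\le3\wedge y\le7$. To derive these, the second rule needs those with $x\le4\wedge y\le3$, then those with $x\le5\wedge y\le3$, and so on. The process never stops. Its limit is nevertheless a simple filter, namely $(x\le3\wedge y\le7)\vee y\le3$.

Can such limits be computed in general? The answer depends on the built-ins. We will see that it is positive for all programs that use the built-ins of Example 1, even if we add $x\le y+z$. If we add $2x\le y$ instead, then there is a program whose limit cannot be written in any logic with decidable entailment.

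**Table 1.** The four cases of Theorem 5, over the natural numbers

| Example built-ins | Propagation terminates | Formulas for exact filters | Relevance of a fact |
|---|---|---|---|
| $x<y$, $\;2x\le y$, $\;x+y\le z$ | always | computable | decidable |
| $x\le y+1$, $\;x\le 2y$, $\;x\le y+z$ | not always | computable | decidable |
| $2x\le y+z$ | not always | no decidable logic suffices | decidable |
| $x<y$ together with $x\le 2y$ | not always | no decidable logic suffices | undecidable |

Research on constraint databases has found several families of constraints for which fixpoint iteration terminates [15, 24, 25]. It has also found that mild extensions are Turing-complete [26]. These results do not say whether the known families are the only ones, or whether an algorithm could succeed where iteration fails.

In this work, we answer both questions for negation-free programs and all finite sets of linear equations and inequalities over $\mathbb N$ (Section 3 and Table 1). We give two algorithms, which also cover non-linear built-ins such as one-sided multiplication (Section 4). One of them uses cost automata to reach the limit of a divergent iteration. We then prove two impossibility theorems for arbitrary built-ins and show that they apply to every remaining linear case (Section 5). Finally, we classify linear inequalities over $\mathbb Z$ (Section 6) and discuss related work (Section 7). Detailed proofs are in the appendix.

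## 2 Preliminaries

**Filter languages.** Except in Section 6, all values are natural numbers. A *filter language* $\Gamma$ is a finite set of relations over $\mathbb N$, which serve as built-in predicates. Equalities $x=y$ and *thresholds* $x\le c$ and $x\ge c$, for all constants $c$, are always available in addition. A *$\Gamma$-formula* is a positive boolean combination of such atoms. There is no negation, so a language need not provide the complements of its relations. A relation is *definable* if it is given by a $\Gamma$-formula in which some variables are existentially quantified.

**Rules and programs.** A *program over $\Gamma$* is a finite set of rules $h(\bar x)\leftarrow B\wedge G$, where $B$ is a conjunction of non-filter atoms and $G$ is a $\Gamma$-formula. Constants and repeated variables in non-filter atoms abbreviate conditions in $G$. Non-filter predicates are either input (EDB) predicates, which do not occur in heads, or derived (IDB) predicates. Some IDB predicates are *outputs*. A *database* is a finite set of EDB facts. Least models and proof trees are defined as usual. A program is *linear* if each body has at most one IDB atom.

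**Pure programs.** A program is *pure* if it has no EDB predicates. Its variables range over all of $\mathbb N$, so it *defines* a possibly infinite relation for each predicate. Its *$n$-th stage* consists of the facts with a proof tree of height at most $n$. It *converges* if some stage equals its least model.

**Filter logics.** The filters that we compute need not be $\Gamma$-formulas. Following [11], a *filter logic* is given by a set of predicates with fixed interpretations. Its formulas are positive boolean combinations of atoms, in any number of variables. The logic is *decidable* if entailment $F\models G$ between its formulas is decidable, as the algorithm of [11] requires. Our main example is Presburger arithmetic, with one predicate for each first-order formula over $(\mathbb N,+,<)$.

## 3 Exact Static Filtering: A Classification

There are two natural notions of a best possible filter. The first only passes information from heads to bodies, as static filtering does. The second also considers which facts can be derived at all.

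**Definition 2.** Let $P$ be a program. The pure program $P^\downarrow$ contains

- a rule $p^\downarrow(\bar x)\leftarrow\top$ for each output predicate $p$, and
- a rule $b^\downarrow(\bar y)\leftarrow h^\downarrow(\bar x)\wedge G$ for each rule $h(\bar x)\leftarrow B\wedge G$ of $P$ and each IDB atom $b(\bar y)$ in $B$.

The *exact filter* $\mathsf{flt}^*(p)$ is the relation defined for $p^\downarrow$. *Propagation terminates* on $P$ if $P^\downarrow$ converges. The *relevance filter* $\mathsf{rel}(p)$ is the set of all $\bar c$ such that $p(\bar c)$ occurs in a proof tree of an output fact over some database.

We have $\mathsf{rel}(p)\subseteq\mathsf{flt}^*(p)$. Restricting rule heads to either filter preserves all outputs, and $\mathsf{rel}(p)$ is the smallest filter that preserves all their proof trees. The filters computed in [11] are closed under the rules of $P^\downarrow$, so they contain $\mathsf{flt}^*(p)$ for every choice of filter predicates.

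We say that $\Gamma$ *admits exact static filtering* if some algorithm computes formulas for all $\mathsf{flt}^*(p)$, in a fixed decidable filter logic, from any program over $\Gamma$. The next lemma reduces the study of this property to pure programs.

**Lemma 3.**

(a) From a program over $\Gamma$, one can construct in polynomial time a pure program over $\Gamma$ that defines all $\mathsf{flt}^*(p)$ and $\mathsf{rel}(p)$.

(b) For every pure program $Q$ over $\Gamma$, there is a program $P$ over $\Gamma$ such that $\mathsf{rel}(p)$ is the relation that $Q$ defines for $p$, for each predicate $p$ of $Q$. If $Q$ is linear, then $P$ can be chosen linear, with $\mathsf{flt}^*(p)=\mathsf{rel}(p)$ for these predicates, and such that propagation terminates on $P$ iff $Q$ converges.

**Linear constraints.** A *linear constraint* is a relation of the form

$$a_1x_1+\dots+a_kx_k+c\ \bowtie\ b_1y_1+\dots+b_ly_l \tag{1}$$

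with distinct variables, positive integers $a_i$ and $b_j$, an integer $c$, and ${\bowtie}\in\{\le,=\}$. Strict inequalities are obtained by increasing $c$.

A constraint is *trivial* if $k=0$ or $l=0$, or if it is an equation that is unsatisfiable or has the form $ax=ay$. A trivial constraint is finite, upward closed, or an equality. It can therefore be expressed with thresholds and equalities, and we discard it. For the other constraints, let $a_\Sigma$ and $a_{\min}$ be the sum and the minimum of the $a_i$, and define $b_\Sigma$ and $b_{\min}$ likewise.

**Definition 4.** A non-trivial inequality (1) is

- *forcing* if $a_\Sigma>b_{\min}$, or if $a_\Sigma=b_{\min}$ and $c>0$;
- *yielding* if $b_\Sigma>a_{\min}$, or if $b_\Sigma=a_{\min}$ and $c\le-b_{\min}$.

Every non-trivial equation is both forcing and yielding. A non-trivial constraint is a *lower bound* if $l=1$ and it is not yielding. It is an *upper bound* if $k=1$ and it is not forcing.

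A forcing inequality, such as $x<y$, can force a variable on the right to exceed those on the left. A yielding inequality, such as $x\le 2y$, lets a variable on the left exceed one on the right, but only by a limited amount. Our main result is the following.

**Theorem 5.** Let $\Gamma$ be a finite set of non-trivial linear constraints over $\mathbb N$.

1. If all constraints are lower bounds, then propagation terminates on every program over $\Gamma$. Presburger formulas for $\mathsf{flt}^*(p)$ and $\mathsf{rel}(p)$ are computable.
2. Otherwise, if all constraints are upper bounds, then propagation fails to terminate on some program over $\Gamma$. Presburger formulas for $\mathsf{flt}^*(p)$ and $\mathsf{rel}(p)$ are still computable for every program over $\Gamma$.
3. Otherwise, if no constraint is forcing or no constraint is yielding, then membership in $\mathsf{flt}^*(p)$ and $\mathsf{rel}(p)$ is decidable in exponential time. However, there is a linear program over $\Gamma$ such that no decidable filter logic expresses its exact filters, and none expresses its relevance filters.
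4. Otherwise, there is a linear program as in case 3. There is also a program over $\Gamma$ for which some $\mathsf{rel}(p)$ is complete for the recursively enumerable sets.

In particular, $\Gamma$ admits exact static filtering iff it consists of lower bounds only or of upper bounds only.

The theorem also suggests how to treat programs outside the first two cases. Weakening the conditions in rule bodies can only enlarge the filters, so the filters of a weakened program are safe for the original one.

**Example 6.** The running example of [11] computes facts $r(x,y,n)$ for paths of length $n$ from $x$ to $y$. It uses the built-in $m=n+1$ and selects $x=\mathtt a\wedge n\le5$ for output. This equation belongs to case 4. Weakening it to the lower bound $n+1\le m$ leads to case 1, and propagation yields the filter $x=\mathtt a\wedge n\le5$ for $r$. No filter predicates have to be chosen in advance.

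## 4 Computing Exact Filters

Our algorithms do not depend on linearity. Call a function $g\colon\mathbb N^r\to\mathbb N$ with $r\ge1$ *inflationary* if it is monotone and $g(\bar x)>\max\bar x$ for all $\bar x$. This is a strict version of Knuth's superior functions [19]. For a finite set $\mathcal G$ of inflationary functions, consider the languages

$$\mathsf{Low}(\mathcal G)=\{x\le y\}\cup\{g(\bar x)\le y\mid g\in\mathcal G\},\qquad
\mathsf{Up}(\mathcal G)=\{x\le y\}\cup\{y\le g(\bar x)\mid g\in\mathcal G\}.$$

A *closed form* is a positive boolean combination of inequalities between terms built from variables, constants and $\mathcal G$.

**Theorem 7.** Every pure program over $\mathsf{Low}(\mathcal G)$ converges, and closed forms for the relations it defines are computable.

Eliminating the local variables of a proof tree leaves a conjunction of inequalities $t(\bar x)\le x_j$. Larger terms give stronger conditions. By Kruskal's tree theorem, finitely many of these conjunctions therefore subsume all others.

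For upper bounds, larger terms give *weaker* conditions $x_j\le t(\bar x)$, and this argument fails. In Example 1, every round produces a condition that no earlier one subsumes.

**Theorem 8.** Closed forms for the relations defined by a pure program over $\mathsf{Up}(\mathcal G)$ are computable.

The proof uses the fact that a term of height $n$ has value at least $n$. Suppose that, along some sequence of proof trees, all bounds that do not follow from a finite set $\Phi$ become arbitrarily high terms. Then every tuple that satisfies $\Phi$ is derivable, and we call $\Phi$ a *limit*. In Example 1, the bound on $x$ becomes arbitrarily high, and $y\le3$ remains. We show that finitely many limits always suffice, and we recognise limits with the boundedness test of Colcombet and Löding [6].

Both theorems apply to linear constraints by the next lemma.

**Lemma 9.** Every lower bound is equivalent to a $\mathsf{Low}(\{g\})$-formula, and every upper bound to an $\mathsf{Up}(\{g\})$-formula, for some Presburger-definable inflationary function $g$.

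Neither algorithm evaluates a function of $\mathcal G$ or tests an entailment. They therefore also work for multiplication.

**Example 10.** Let $g(x,y)=\max(xy,x+1,y+1)$. Then $z\le xy$ is equivalent to

$$z=0\ \vee\ (x\ge1\wedge z\le y)\ \vee\ (y\ge1\wedge z\le x)\ \vee\ (x\ge2\wedge y\ge2\wedge z\le g(x,y)).$$

Hence closed forms for $\mathsf{flt}^*(p)$ and $\mathsf{rel}(p)$ are computable for all programs over $\{z\le x+y,\ z\le xy\}$.

## 5 Two Obstacles to Exact Filtering

In this section, $\Gamma$ is an arbitrary filter language unless stated otherwise.

**Counting in both directions.** The two positive cases each lack one way of counting. Lower bounds cannot produce an iteration that grows forever. Upper bounds, as will follow, cannot express a loop that must stop after a large but finite number of steps.

**Definition 11.** $\Gamma$ *counts up* if some linear pure program over $\Gamma$ does not converge.

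For $D\subseteq\mathbb N^m\times\mathbb N^m$, let $\nu_D(v)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of $D$-paths that start in $v$. $\Gamma$ *counts down* if there is a definable $D$ for which $\nu_D$ takes arbitrarily large finite values.

By Lemma 3, $\Gamma$ counts up iff propagation fails to terminate on some program over $\Gamma$.

**Theorem 12.** If $\Gamma$ counts up and counts down, then there is a linear program over $\Gamma$ such that every filter logic that expresses its exact filters, or its relevance filters, is undecidable.

The program compares products of numbers of the first kind with numbers of the second kind. Entailment between its filters then encodes Hilbert's tenth problem.

The relation $<$ alone suffices to count down. In its presence, no method can therefore do better than plain propagation on all programs.

**Corollary 13.** Let $\Gamma$ be a finite set of Presburger-definable relations that contains $<$. Then $\Gamma$ admits exact static filtering iff propagation terminates on every program over $\Gamma$.

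For linear constraints, Theorem 12 covers everything that Section 4 does not.

**Lemma 14.** If $\Gamma$ contains a non-trivial linear constraint that is not a lower bound, then it counts up. If it contains one that is not an upper bound, then it counts down.

Even without closed forms, it may be possible to test individual facts.

**Proposition 15.** Let $\Gamma$ be a finite set of non-trivial linear constraints, none of which is forcing or none of which is yielding. Then it is decidable in exponential time whether a given pure program over $\Gamma$ derives a given fact, with numbers written in binary.

**Building counters from names.** It remains to treat languages such as $\{x<y,\ x\le2y\}$. The usual undecidability proofs simulate counter machines with a successor relation, which these languages do not provide directly. We show that much less is needed. It is enough to describe infinitely many disjoint sets, without relating them to each other.

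**Definition 16.** Let $\mathcal R$ be a finite set of definable relations in $\mathbb N^m\times\mathbb N^m$. A *circuit* over $\mathcal R$ is a rooted acyclic graph whose leaves are labelled by elements of $\mathcal R$. Each inner gate computes the composition or the intersection of two relations.

$\Gamma$ *has efficient names* if, for some such $\mathcal R$, an algorithm computes from $n$, in time polynomial in $n$, a circuit with value $S_n$, where $S_0,S_1,\dots$ are non-empty and pairwise disjoint.

**Theorem 17.** If $\Gamma$ has efficient names $S_0,S_1,\dots$, then some pure program over $\Gamma$ defines $\bigcup_nS_n\times S_{n+1}$. Moreover, for each recursively enumerable $W\subseteq\mathbb N$, some pure program over $\Gamma$ defines $\bigcup_{n\in W}S_n$.

We view each tuple in $S_n$ as a name for $n$. Once the program has derived the successor relation on names up to $n$, it can run any computation of length polynomial in $n$. It uses this ability to construct and evaluate the circuit for $S_{n+1}$, which extends the successor relation by one step.

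**Lemma 18.** If $\Gamma$ contains a forcing and a yielding linear constraint, possibly the same one, then it has efficient names.

*Proof of Theorem 5.* The positive claims of cases 1 and 2 follow from Lemmas 3(a) and 9 and Theorems 7 and 8. Non-termination in case 2 follows from Lemmas 14 and 3(b).

In cases 3 and 4, some constraint is not a lower bound and some constraint is not an upper bound. Hence Lemma 14 and Theorem 12 apply. The time bound in case 3 follows from Lemma 3(a) and Proposition 15.

In case 4, apply Lemma 18, Theorem 17 and Lemma 3(b) to a complete recursively enumerable set $W$. An element of $S_n$ can be found from $n$ by search, so $W$ reduces to the resulting relevance filter. ∎

The criterion of Theorem 5 can be read off the coefficients. For arbitrary Presburger-definable built-ins, there is no effective criterion for the decidability of relevance.

**Proposition 19.** It is undecidable, given a Presburger formula for a relation $R$, whether membership in $\mathsf{rel}(p)$ is decidable for programs over $\{R\}$.

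## 6 Incorporating Negative Numbers

We now let variables and thresholds range over $\mathbb Z$ and consider linear inequalities. We ignore inequalities with fewer than two variables. We normalise the others so that their coefficients have greatest common divisor $1$. Each of them is then

- *positive*, of the form $\sum a_ix_i\ge c$ with all $a_i>0$;
- *negative*, of the form $\sum a_ix_i\le c$ with all $a_i>0$;
- a *difference*, of the form $x+c\le y$; or
- *skew*, in all other cases.

Call $\Gamma$ *simple* if two conditions hold. First, it has no skew inequality. Second, if it has both positive and negative inequalities, then all of these have the form $x+y\ge c$ or $x+y\le c'$.

The *gaps* of a simple $\Gamma$ are the constants $c$ of its differences, together with the numbers $c-c'$ for all pairs $x+y\ge c$ and $x+y\le c'$ in $\Gamma$.

**Theorem 20.** Let $\Gamma$ be a finite set of linear inequalities over $\mathbb Z$.

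1. Propagation terminates on all programs over $\Gamma$ iff $\Gamma$ is simple and all its gaps are $\ge0$.
2. $\Gamma$ admits exact static filtering iff it is simple and its gaps are all $\ge0$ or all $\le0$. In this case, Presburger formulas for $\mathsf{flt}^*(p)$ and $\mathsf{rel}(p)$ are computable.

Thus it pays to know that numbers are non-negative. The inequalities $x+y\le z$ and $x\le y+z$ each admit exact static filtering over $\mathbb N$, but neither does over $\mathbb Z$.

## 7 Related work

**Comparison with static filtering and constraint pushing.** Kifer and Lozinskii [18] push comparisons between variables and constants. Hanisch and Krötzsch [11] allow arbitrary filter predicates and bound the number of iterations for finite sets of them. They also show that entailment is undecidable if addition and multiplication are both given as filters. By Theorem 5, recursion can create filters with undecidable entailment from a single linear inequality.

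Kemp et al. [17] and Srivastava and Ramakrishnan [27] propagate arithmetic constraints without a general termination guarantee. The notion behind $\mathsf{rel}(p)$ goes back to [27] and to Levy and Sagiv [21].

**Comparison with constraint Datalog.** Closed-form evaluation was introduced by Kanellakis, Kuper and Revesz [15], and Cox and McAloon [7] studied decision procedures for Datalog with arithmetic constraints. Revesz proved termination for gap-order constraints [24] and for positive, negative and half-addition constraints [25]. He also observed that differences with arbitrary constants are Turing-complete [26].

The terminating languages of Theorem 20 are close to his. They combine gap-order constraints with positive inequalities, with negative inequalities, or with shifted half-addition constraints. The new points are that there are no others, and that each family has a divergent counterpart whose limits are computable. Theorem 7 follows his well-quasi-order approach, with trees in place of vectors.

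Grohe and Schwandtner [9] determined the complexity of Datalog on linear orders. The maps that we use for Proposition 15 resemble those used for discrete temporal constraint satisfaction [4]. Limit Datalog [14, 5] obtains decidability by restricting numeric IDB predicates, whereas we restrict only the built-ins.

**Comparison of techniques.** Cost automata have been used to decide whether a recursion is bounded [3, 2, 1]. In Theorem 8, we use them to compute the result of a recursion that is not. The search for limits is in the spirit of Valk and Jantzen [29]. Theorem 12 adapts Rabin's idea of computing polynomials weakly, known from vector addition systems [10]. We are not aware of an earlier result like Theorem 17.

## 8 Conclusions

Exact static filtering with linear constraints over $\mathbb N$ is possible precisely when the built-ins are all lower bounds or all upper bounds. In the first case, plain propagation suffices. In the second, propagation may diverge, but its limit can still be computed. For every other language of linear constraints, a method that works in a decidable filter logic must lose precision on some program. This justifies approximations such as those of [11].

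Several questions remain. We give no useful time bounds for computing closed forms, and the algorithm of Theorem 8 is a search rather than a practical procedure. Our classification does not cover disequations, congruences, rational numbers or negation. Finally, Theorem 17 uses non-linear recursion. It therefore leaves open whether membership in $\mathsf{flt}^*(p)$, as opposed to $\mathsf{rel}(p)$, is decidable for languages such as $\{x<y,\ x\le2y\}$.

## A Proofs for Section 3

*Proof of Lemma 3.* (a) The program $P^\downarrow$ defines the exact filters. For relevance, delete all EDB atoms from $P$ and rename each IDB predicate $p$ to $p^\uparrow$. Every proof tree of $P$ yields one of this program. Conversely, every proof tree of this program yields one of $P$, over the finite database of the instantiated deleted atoms.

Now add $p^{\mathsf r}(\bar x)\leftarrow p^\uparrow(\bar x)$ for each output $p$. For each rule $h^\uparrow(\bar x)\leftarrow B^\uparrow\wedge G$ and each atom $b^\uparrow(\bar y)$ in $B^\uparrow$, add $b^{\mathsf r}(\bar y)\leftarrow h^{\mathsf r}(\bar x)\wedge B^\uparrow\wedge G$. These rules follow a branch of a proof tree from its root, so $p^{\mathsf r}$ defines $\mathsf{rel}(p)$.

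(b) In general, take $Q$ and declare all predicates to be outputs. If $Q$ is linear, we reverse it instead:

- $p(\bar x)\leftarrow q(\bar y)\wedge G$ becomes $q(\bar y)\leftarrow p(\bar x)\wedge G$;
- $p(\bar x)\leftarrow G$ becomes $\mathit{out}\leftarrow p(\bar x)\wedge G$, where $\mathit{out}$ is the only output;
- each $p$ gets a rule $p(\bar x)\leftarrow e_p(\bar x)$ with a fresh EDB predicate $e_p$.

Then $P^\downarrow$ is $Q$, up to renaming and the fact $\mathit{out}^\downarrow$. Reversing a derivation of $p(\bar c)$ in $Q$ gives a proof of $\mathit{out}$ from $e_p(\bar c)$ that passes through $p(\bar c)$. Hence $\mathsf{flt}^*(p)=\mathsf{rel}(p)$.

In both constructions, the rules can be made safe by adding an EDB atom $\mathit{dom}(x)$ for every variable $x$. This changes neither filter. ∎

## B Proofs for Section 4

**Unfolding trees.** The proofs of Theorems 7 and 8 begin in the same way. We split rules to remove disjunctions and write each equality as two inequalities. We replace each constant by a fresh variable, which is added as an argument to all IDB atoms. Substituting the constants back recovers the stages of the original program. So we may assume that bodies are conjunctions of IDB atoms, atoms $u\le v$, and *$\mathcal G$-atoms*, which mention a function of $\mathcal G$.

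Fix a predicate $p$ of arity $k$. An *unfolding tree* $\tau$ for $p$ is a finite tree labelled with rules. The rule at the root has head predicate $p$. Each node has one child for each IDB atom in its body, labelled with a rule for the predicate of that atom.

The conjunction $\varphi_\tau$ uses a separate copy of the rule variables for each node. It contains the filter atoms of all nodes. It also contains pairs of inequalities that equate the arguments of each body atom with the head arguments of the corresponding child. Let $x_1,\dots,x_k$ be the head variables of the root, and let $R_\tau\subseteq\mathbb N^k$ be the projection of $\varphi_\tau$ to them. The relation defined for $p$ is $\bigcup_\tau R_\tau$, and trees of height at most $n$ give the $n$-th stage.

**Terms.** Terms are built from $0,x_1,\dots,x_k$ and $\mathcal G$. Leaves have height $0$. Homeomorphic embedding $\trianglelefteq$ is the least relation such that

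- $s\trianglelefteq s$ for each leaf $s$,
- $s\trianglelefteq g(\bar t)$ if $s\trianglelefteq t_i$ for some $i$, and
- $g(\bar s)\trianglelefteq g(\bar t)$ if $s_i\trianglelefteq t_i$ for all $i$.

Since all functions are inflationary, $s\trianglelefteq t$ implies $s(\bar c)\le t(\bar c)$ for all $\bar c$. For the same reason, the value of a term is at least its height.

A *pair* $(t,j)$ consists of a term and an index $1\le j\le k$. Its height is that of $t$. We put $(s,i)\trianglelefteq(t,j)$ if $i=j$ and $s\trianglelefteq t$. By Kruskal's theorem [20], this is a well-quasi-order. That is, every set of pairs has a finite subset such that each of its elements lies above an element of the subset.

*Proof of Theorem 7.* We define when a term is *derived* for a variable of $\varphi_\tau$:

- $0$ is derived for every variable, and $x_j$ is derived for $x_j$;
- if $u\le v$ is an atom and $t$ is derived for $u$, then $t$ is derived for $v$;
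- if $g(\bar u)\le v$ is an atom and each $t_i$ is derived for $u_i$, then $g(\bar t)$ is derived for $v$.

Draw an edge from each variable on the left of an atom to the variable on its right. If some cycle uses a $\mathcal G$-atom, then $R_\tau=\emptyset$. Otherwise we call $\tau$ *proper*. In that case, the height of a derived term is at most the number of $\mathcal G$-atoms. Hence the set $\Phi_\tau$ of pairs $(t,j)$ with $t$ derived for $x_j$ is finite and computable.

For proper $\tau$, we claim that $\bar c\in R_\tau$ iff $t(\bar c)\le c_j$ for all $(t,j)\in\Phi_\tau$. The forward direction holds by induction on derivations. For the converse, assign to each variable the largest value of a term derived for it. This assigns $c_j$ to $x_j$. It satisfies each atom, because the maximising terms for the left side yield a term derived for the right side.

Write $\Phi\sqsubseteq\Psi$ if each pair in $\Phi$ embeds into a pair in $\Psi$. By Higman's lemma [12], this is a well-quasi-order on finite sets of pairs. Moreover, $\Phi_{\tau'}\sqsubseteq\Phi_\tau$ implies $R_\tau\subseteq R_{\tau'}$.

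For $n=1,2,\dots$, test the following for all predicates: every proper tree $\tau$ of height $n+1$ has a proper tree $\tau'$ of height at most $n$, for the same predicate, with $\Phi_{\tau'}\sqsubseteq\Phi_\tau$. The test is effective. It succeeds for some $n$, because $\sqsubseteq$ is a well-quasi-order. Stages $n$ and $n+1$ then coincide, so stage $n$ is the least model. The proper trees of height at most $n$ give its closed form. ∎

For the next proof, we use two results on monadic second-order logic (MSO) over finite ranked trees. First, validity is decidable [28]. Second, Colcombet and Löding [6] showed that boundedness is decidable for cost MSO. We need the following instance of their result.

> Given an MSO sentence $\chi$ and an MSO formula $\psi(Z)$, it is decidable whether there is an $n\in\mathbb N$ such that every finite tree that satisfies $\chi$ has a set $Z$ of at most $n$ nodes that satisfies $\psi(Z)$.

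We apply it with a sentence $\chi$ that defines the unfolding trees for $p$.

*Proof of Theorem 8.* Terms are now derived in the opposite direction:

- $x_j$ is derived for $x_j$;
- if $v\le u$ is an atom and $t$ is derived for $u$, then $t$ is derived for $v$;
- if $v\le g(\bar u)$ is an atom and each $t_i$ is derived for $u_i$, then $g(\bar t)$ is derived for $v$.

Let $T_\tau$ be the possibly infinite set of pairs $(t,j)$ with $t$ derived for $x_j$. For a set $T$ of pairs, let ${\uparrow}T$ be its upward closure under $\trianglelefteq$, and let

$$[T]=\{\bar c\in\mathbb N^k\mid c_j\le t(\bar c)\text{ for all }(t,j)\in T\}.$$

Note that $[{\uparrow}T]=[T]$.

*Step 1: $R_\tau=[T_\tau]$.* The inclusion $\subseteq$ holds by induction on derivations. Let $\bar c\in[T_\tau]$. Assign to each variable that has a derived term the least value of such a term. This assigns $c_j$ to $x_j$. Assign to all other variables one number $M$ that is at least as large as all values assigned so far.

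Consider an atom. If all variables on its right side have derived terms, then it holds by the choice of least values. Otherwise its right side is at least $M$, and it holds as well.

*Step 2: limits.* Call a finite set $\Phi$ of pairs a *limit* if, for every $n$, there is a tree $\tau$ such that all pairs of height at most $n$ in $T_\tau$ belong to ${\uparrow}\Phi$. Say that $\Phi$ *covers* $\tau$ if $\Phi\subseteq{\uparrow}T_\tau$. In that case, $R_\tau\subseteq[\Phi]$.

If $\Phi$ is a limit, then $[\Phi]\subseteq\bigcup_\tau R_\tau$. Indeed, let $\bar c\in[\Phi]$ and choose $\tau$ for some $n\ge\max\bar c$. The pairs of $T_\tau$ of height at most $n$ hold at $\bar c$ because they lie in ${\uparrow}\Phi$. The others hold because their terms have value greater than $n$.

Consequently, if $\Phi_1,\dots,\Phi_m$ are limits and each tree is covered by one of them, then the relation for $p$ is $[\Phi_1]\cup\dots\cup[\Phi_m]$. This is a closed form.

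*Step 3: such limits exist.* Suppose not. Enumerate all finite sets of pairs as $\Psi_1,\Psi_2,\dots$. For each $i$, choose a tree $\tau_i$ that is not covered by any limit among $\Psi_1,\dots,\Psi_i$.

There are countably many pairs. By diagonalisation, we can therefore pass to a subsequence in which each pair belongs either to almost all or to only finitely many of the sets ${\uparrow}T_{\tau_i}$. The pairs of the first kind form an upward closed set. By Kruskal's theorem, it equals ${\uparrow}\Phi$ for a finite set $\Phi$.

There are only finitely many pairs of height at most $n$. For late members of the subsequence, all such pairs in $T_{\tau_i}$ thus lie in ${\uparrow}\Phi$. Hence $\Phi$ is a limit. Since $\Phi$ is finite, it also covers almost all members of the subsequence. But $\Phi$ occurs in the enumeration, which contradicts the choice of the $\tau_i$.

*Step 4: limits can be recognised.* Fix $\Phi$. Let the *state* of a term $t$ be the set of those subterms $s$ of terms in $\Phi$ with $s\trianglelefteq t$. There are finitely many states, say $N$. The state of $g(\bar t)$ is determined by $g$ and the states of the $t_i$. Whether $(t,j)\in{\uparrow}\Phi$ is determined by $j$ and the state of $t$.

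For a set $Z$ of nodes of $\tau$, say that a derivation is *within $Z$* if all $\mathcal G$-atoms that it uses belong to nodes in $Z$. Let $\psi(Z)$ state that, for some $(t,j)\notin{\uparrow}\Phi$, the term $t$ is derived for $x_j$ within $Z$.

This is expressible in MSO. For each rule variable $v$ and each state, consider the set of nodes at which a term with this state is derived for $v$ within $Z$. These finitely many sets form the least family that satisfies first-order closure conditions between neighbouring nodes.

Let $f(\tau)$ be the least height of a pair in $T_\tau\setminus{\uparrow}\Phi$, and let $f'(\tau)$ be the least size of a set $Z$ with $\psi(Z)$. Both are $\infty$ if there is no such pair. Let $r\ge2$ bound the arities in $\mathcal G$, and let $e$ bound the number of $\mathcal G$-atoms in a rule. When the two values are finite,

$$f'(\tau)\le r^{f(\tau)}\qquad\text{and}\qquad f(\tau)\le e\,N\,f'(\tau).$$

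The first inequality holds because a term of height $n$ has at most $r^n$ function symbols. For the second, take a smallest term that witnesses $\psi(Z)$. Suppose that some branch of its derivation uses the same $\mathcal G$-atom twice to produce terms with the same state. Replacing the larger of these terms by the smaller one gives a smaller witness. So every branch has at most $eN|Z|$ function symbols.

By definition, $\Phi$ is a limit iff $f$ has no finite bound. By the two inequalities, this holds iff $f'$ has no finite bound, which is decidable by [6].

*Step 5: the algorithm.* A set $\Phi$ covers $\tau$ iff, for each $(t,j)\in\Phi$, one of the finitely many terms $s\trianglelefteq t$ is derived for $x_j$. This is expressible in MSO as in Step 4, using the subterms of $s$ in place of states. Hence it is decidable whether a finite list of sets covers all unfolding trees.

We enumerate finite lists until we find one that consists of limits and covers all trees. The search ends by Step 3, and its result is correct by Step 2. ∎

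The next observation is used for Lemma 9 and for Proposition 15.

**Lemma 21.** Let (1) be a non-trivial inequality that is not yielding. Consider a solution whose largest value $M$ exceeds $|c|$ and is taken by $x_i$. Then $a_i=b_\Sigma$ and $c\le0$, all $y_j$ equal $x_i$, and all other variables on the left are $0$. Conversely, if $a_i=b_\Sigma$ and $c\le0$, then every tuple of this shape is a solution.

*Proof.* The inequality can be written as

$$\sum_{i'\ne i}a_{i'}x_{i'}+(a_i-b_\Sigma)M+\sum_jb_j(M-y_j)\le-c.$$

All summands are non-negative, since $b_\Sigma\le a_{\min}$. Hence $c\le0$, and $M>|c|$ gives $a_i=b_\Sigma=a_{\min}$. As the inequality is not yielding, $-c<b_{\min}$. A non-zero summand would be at least $b_{\min}$, so all summands vanish. The converse is immediate. ∎

*Proof of Lemma 9.* A lower bound has the form $f(\bar x)\le y$, where $f(\bar x)=\lceil(\sum a_ix_i+c)/b_1\rceil$. The function $g=\max(f,1+\max\bar x)$ is inflationary. The solutions with $y>\max\bar x$ are exactly the solutions of $g(\bar x)\le y$. By Lemma 21, all but finitely many of the other solutions lie in sets of solutions that are described by equalities and thresholds.

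An upper bound has the form $x\le f(\bar y)$, where $f(\bar y)=\lfloor(\sum b_jy_j-c)/a_1\rfloor$ and $a_1\le b_{\min}$. Let $g=\max(f,1+\max\bar y)$ and $Y=\{\bar y\mid f(\bar y)>\max\bar y\}$. Increasing some $y_j$ by $1$ increases $f$ by at least $1$. So $Y$ is upward closed and can be expressed with thresholds. On $Y$, the constraint agrees with $x\le g(\bar y)$.

Now let $\bar y\notin Y$, and suppose that $y_j=\max\bar y>|c|+a_1$. Then

$$\sum_{j'\ne j}b_{j'}y_{j'}+(b_j-a_1)y_j-c<a_1.$$

Hence $b_j=a_1$, and so $c\le0$ because the constraint is not forcing. It follows that all other $y_{j'}$ are $0$ and that $f(\bar y)=y_j$. Thus all but finitely many solutions with $\bar y\notin Y$ satisfy $x\le y_j\wedge\bigwedge_{j'\ne j}y_{j'}=0$ for some $j$ with $b_j=a_1$. Each of these conjunctions implies the constraint. ∎

## C Proofs for Section 5

*Proof of Theorem 12.* Take a linear pure program that does not converge. Encode its facts as tuples of one length, using a constant for the predicate and zeros for padding. Its rules then give a definable set $I$ of initial tuples and a definable step relation $E$. Let $\mu(t)$ be the length of a shortest $E$-path from $I$ to $t$. Then $\mu$ takes arbitrarily large finite values. Considering prefixes of shortest paths shows that it takes all values in $\mathbb N$.

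Let $D$ witness that $\Gamma$ counts down, and put $\nu=\nu_D$. Considering suffixes of longest paths shows that $\nu$ also takes all values in $\mathbb N$.

Consider the following linear pure program, in which variables stand for tuples:

$$\begin{aligned}
\mathit{walk}(t,v)&\leftarrow I(t)\\
\mathit{walk}(t',v')&\leftarrow \mathit{walk}(t,v)\wedge E(t,t')\wedge D(v',v)\\
\mathit{num}(t)&\leftarrow \mathit{walk}(t,v)\\
\mathit{le}(r,s,t,v)&\leftarrow \mathit{walk}(t,v)\wedge I(r)\\
\mathit{loop}(r,s,t,u,v)&\leftarrow \mathit{le}(r,s,t,v)\wedge I(u)\\
\mathit{loop}(r,s,t,u',v')&\leftarrow \mathit{loop}(r,s,t,u,v)\wedge E(u,u')\wedge D(v',v)\\
\mathit{le}(r',s,t,v)&\leftarrow \mathit{loop}(r,s,t,s,v)\wedge E(r,r')\\
\mathit{lt}(r,s,t,v')&\leftarrow \mathit{le}(r,s,t,v)\wedge D(v',v)
\end{aligned}$$

We add predicates $\mathit{zero}$ and $\mathit{one}$, each true of one fixed tuple, with $\mu$-value $0$ and $1$ respectively.

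The fact $\mathit{num}(t)$ holds iff $\mu(t)$ is finite. A derivation of $\mathit{le}(r,s,t,v)$ consists of

- $E$-paths from $I$ to $t$ and from $I$ to $r$,
- one $E$-path from $I$ to $s$ for each step of the path to $r$, and
- a $D$-path from $v$ whose length is the total length of the paths to $t$ and $s$.

For $r,s,t$ in $\mathit{num}$, we therefore have

$$\mathit{le}(r,s,t,v)\iff\mu(r)\mu(s)+\mu(t)\le\nu(v),\qquad
\mathit{lt}(r,s,t,v)\iff\mu(r)\mu(s)+\mu(t)<\nu(v).$$

By Matiyasevich's theorem [22], it is undecidable whether a system of equations $n_in_j+n_k=n_l$, together with $n_0=0$ and $n_1=1$, has a solution in $\mathbb N$. Given such a system, introduce a tuple variable $t_i$ for each unknown and a tuple variable $v_e$ for each equation $e$.

Let $F$ be the conjunction of $\mathit{zero}(t_0)$, $\mathit{one}(t_1)$, all atoms $\mathit{num}(t_i)$, and the atoms

$$\mathit{le}(t_i,t_j,t_k,v_e)\quad\text{and}\quad \mathit{le}(t_0,t_0,t_l,v_e)$$

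for each equation $e$. Let $G$ be the disjunction of the corresponding $\mathit{lt}$-atoms. An assignment satisfies $F$ but not $G$ iff the numbers $\mu(t_i)$ solve the system and each $\nu(v_e)$ is the common value of the two sides of $e$. So $F\not\models G$ iff the system is solvable.

By Lemma 3(b), the five relations used in $F$ and $G$ are both exact filters and relevance filters of one linear program. Any filter logic that expresses them is undecidable. ∎

*Proof of Corollary 13.* The relation $D(y,x)\Leftrightarrow x<y$ shows that $\Gamma$ counts down. If propagation fails to terminate on some program, Theorem 12 applies. Otherwise, we compute Presburger formulas for the stages of $P^\downarrow$ until two consecutive stages are equivalent. ∎

Call a function *expansive* if it is $x+\beta$ for an integer $\beta\ge1$, or if it is $\lceil\alpha x+\beta\rceil$ or $\lfloor\alpha x+\beta\rfloor$ for rationals $\alpha>1$ and $\beta$. An expansive function $f$ is monotone, and there are $d,K\ge1$ with $x<f(x)\le Kx$ for all $x\ge d$.

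**Lemma 22.**

(a) A forcing inequality defines the relation $L(x)\le y$ for some expansive $L$.

(b) A yielding inequality defines the relation $x\le U(y)$ for some expansive $U$.

(c) A non-trivial equation defines a partial function $R\subseteq\mathbb N\times\mathbb N$ such that $x<y$ for all $(x,y)\in R$, and $R^n\ne\emptyset$ for all $n$.

*Proof.* (a) Identify all variables on the left. On the right, keep one variable with coefficient $b_{\min}$ and set the others to $0$. This gives $a_\Sigma x+c\le b_{\min}y$.

(b) On the left, keep one variable $x$ with coefficient $a_{\min}$ and set the others to $0$. If $b_\Sigma>a_{\min}$, identify all variables on the right to get $a_{\min}x+c\le b_\Sigma y$. Otherwise, keep one variable $y$ with coefficient $b_{\min}$ and identify the other variables on the right with $x$. This gives $b_{\min}x+c\le b_{\min}y$, where $c\le-b_{\min}$.

(c) Take a solution and fix all variables except $x_1$ and $y_1$ to their values in it. This leaves an equation $ax+e=by$. Suppose that $a=b$ and $e=0$. Then the solution has $x_1=y_1$, and by non-triviality there is a third variable, say $x_2$. Adding $b_1$ to $x_2$ and $a_2$ to $y_1$ gives a solution with $x_1\ne y_1$, which we use instead.

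Divide by $\gcd(a,b)$ and exchange $x$ and $y$ if necessary. Then $a$ and $b$ are coprime, and either $a>b$, or $a=b=1$ and $e>0$. So there is a $d$ such that $y>x$ in all solutions with $x\ge d$. Let $R$ consist of these solutions.

We construct integers $z_0,\dots,z_n$ with $az_i+e=bz_{i+1}$ by induction on $n$. Adding $t\,a^ib^{n-i}$ to each $z_i$ preserves these equations. Since $a$ and $b$ are coprime, we can choose $t$ so that $b$ divides $az_n+e$, and the sequence can then be extended. Choosing $t$ large makes all $z_i\ge d$, so $R^n\ne\emptyset$. ∎

*Proof of Lemma 14.* To show that $\Gamma$ counts up, we give definable $I$ and $E$ such that the $E$-distance from $I$ takes arbitrarily large finite values. The linear program for reachability from $I$ then does not converge.

*Equations.* Take $R$ from Lemma 22(c). Let $I=\{(x,x)\mid x\in\mathbb N\}$, and let $E$ apply $R$ to the second component. Each pair in $R^n$ then has distance $n$. Paths of $D=R^{-1}$ are strictly decreasing and can be arbitrarily long. So $\Gamma$ counts both up and down.

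*Inequalities that are not lower bounds.* If the inequality is yielding, take $U$ from Lemma 22(b) and $d$ with $U(y)>y$ for $y\ge d$. Let $I=\{d\}$ and $E(y,x)\Leftrightarrow x\le U(y)$. Then $U^n(d)$ has distance $n$.

Otherwise $l\ge2$. Setting further variables to $0$ gives the relation $x\le F_u(y)$, where

$$F_u(y)=\lfloor(b_1y+b_2u-c)/a_1\rfloor.$$

Let $I=\{(u,0)\mid u\in\mathbb N\}$, and let $E$ lead from $(u,y)$ to $(u,x)$ if $x\le F_u(y)$. For large $u$ we have $F_u(0)\ge0$, and then $(u,x)$ has distance at most $n$ iff $x\le F_u^n(0)$. For fixed $n$,

$$\lim_{u\to\infty}\frac{F_u^n(0)}{u}=\frac{b_2}{a_1}\sum_{i<n}\Big(\frac{b_1}{a_1}\Big)^i.$$

The right side is strictly increasing in $n$. Hence $(u,F_u^n(0))$ has distance exactly $n$ for large $u$.

*Inequalities that are not upper bounds.* If the inequality is forcing, take $L$ from Lemma 22(a) and $d$ with $L(x)>x$ for $x\ge d$. Let $D(y,x)\Leftrightarrow L(x)\le y\wedge x\ge d$. Paths are strictly decreasing, so $n\le\nu_D(L^n(d))<\infty$.

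Otherwise $k\ge2$, and we obtain the relation $G_u(x)\le y$, where $G_u(x)=\lceil(a_1x+a_2u+c)/b_1\rceil$. Let $D$ lead from $(u,y)$ to $(u,x)$ if $G_u(x)\le y$. For large $u$, we have $\nu_D(u,y)\ge n$ iff $y\ge G_u^n(0)$. As before, the limit of $G_u^n(0)/u$ is strictly increasing in $n$. Hence $\nu_D(u,G_u^n(0))=n$ for large $u$. ∎

*Proof of Proposition 15.* By assumption, $\Gamma$ contains only inequalities. Let $C$ bound all numbers in the program and the fact, and $|c|$ for all constraints.

*No constraint is forcing.* The map $x\mapsto\min(x,C)$ preserves equalities and the thresholds of the program. It also preserves (1). If some $y_j\ge C$, the new right side is at least $b_{\min}C\ge a_\Sigma C+c$. Otherwise the right side is unchanged, and the left side does not increase. So the map preserves proof trees and fixes the given fact. It suffices to evaluate the program over $\{0,\dots,C\}$, which takes exponential time.

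*No constraint is yielding.* Choose $K\ge2$ with $K\ge a_\Sigma+|c|$ for all constraints. Let

$$H=\{0,\dots,C\}\cup\{(C+1)K^i\mid i\ge1\},$$

and let $h\colon\mathbb N\to H$ be the increasing bijection. The *type* of a tuple records the order of its entries and the values of those entries that are at most $C$.

Consider a tuple over $H$ with largest value $M>C$. If no variable on the left of (1) has value $M$, then the left side is at most $a_\Sigma M/K+|c|\le M$, so (1) holds. Otherwise, Lemma 21 describes by a condition on the type when (1) holds. It follows that the truth of a constraint over $H$ depends only on types. It also follows that $h$ preserves all constraints. So the fact is derivable over $\mathbb N$ iff it is derivable over $H$.

Now replace the part of $H$ above $C$ by the rationals above $C$, and interpret the constraints by the same sets of types. This does not affect the derivability of the fact, because the finitely many values in a proof tree can be mapped back to $H$ with all types preserved.

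In the new structure, any two tuples of the same type are related by an automorphism. Every stage is therefore a union of types. A rule with $m$ variables has at most $(C+1+m)^m$ types of assignments, so the fixpoint can be computed on types in exponential time. ∎

For Theorem 17, let $O_n$ be the structure on $\{0,\dots,n\}$ with the relations $\mathit{zero}$, $\mathit{next}$ (successor) and $\mathit{max}$. We use the fact that Datalog captures polynomial time on successor structures [23, 8], in the following form.

> Let finitely many relations of fixed arities on $\{0,\dots,n\}$ be computable from $n$ in time polynomial in $n$. Then one negation-free Datalog program defines them on $O_n$ for all $n\ge1$.

*Proof of Theorem 17.* For a suitable constant $r$ and all $n\ge1$, the gates of the circuit for $S_{n+1}$ can be numbered by tuples in $\{0,\dots,n\}^r$. Let $\Pi$ be a safe Datalog program without constants or empty bodies that describes this circuit on $O_n$. It uses the predicates $\mathit{leaf}_R(\bar g)$ for $R\in\mathcal R$, $\mathit{comp}(\bar g,\bar g_1,\bar g_2)$, $\mathit{meet}(\bar g,\bar g_1,\bar g_2)$ and $\mathit{root}(\bar g)$.

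Our pure program contains a copy of $\Pi$ with two changes. Each variable is replaced by a $2m$-tuple of variables. Each atom, including those for $\mathit{zero}$, $\mathit{next}$ and $\mathit{max}$, receives the same additional $2m$-tuple $w$ as its first argument.

We add the rules below, where $w,x,y$ are $2m$-tuples and $u,v,z$ are $m$-tuples. The sets $S_0$ and $S_1$ are definable, so they may be used in bodies.

$$\begin{aligned}
\mathit{succ}(x,y)&\leftarrow S_0(x)\wedge S_1(y)\\
\mathit{max}(w,w)&\leftarrow \mathit{succ}(x,w)\\
\mathit{below}(w,x)&\leftarrow \mathit{max}(w,x)\\
\mathit{next}(w,x,y)&\leftarrow \mathit{below}(w,y)\wedge \mathit{succ}(x,y)\\
\mathit{below}(w,x)&\leftarrow \mathit{next}(w,x,y)\\
\mathit{zero}(w,x)&\leftarrow \mathit{below}(w,x)\wedge S_0(x)\\
\mathit{val}(w,\bar g,(u,v))&\leftarrow \mathit{leaf}_R(w,\bar g)\wedge R(u,v)\qquad(R\in\mathcal R)\\
\mathit{val}(w,\bar g,(u,v))&\leftarrow \mathit{comp}(w,\bar g,\bar g_1,\bar g_2)\wedge \mathit{val}(w,\bar g_1,(u,z))\wedge \mathit{val}(w,\bar g_2,(z,v))\\
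\mathit{val}(w,\bar g,x)&\leftarrow \mathit{meet}(w,\bar g,\bar g_1,\bar g_2)\wedge \mathit{val}(w,\bar g_1,x)\wedge \mathit{val}(w,\bar g_2,x)\\
\mathit{succ}(w,x)&\leftarrow \mathit{root}(w,\bar g)\wedge \mathit{val}(w,\bar g,x)
\end{aligned}$$

Call $x$ a *name* if it lies in some $S_n$, and then write $|x|=n$. This is well defined because the sets $S_n$ are disjoint.

*Soundness.* We claim that derived facts have the following properties. In the last three items, the claim includes that $w$ is a name with $|w|=n\ge1$.

- If $\mathit{succ}(x,y)$, then $x$ and $y$ are names with $|y|=|x|+1$.
- If $\mathit{below}(w,x)$, then $x$ is a name with $|x|\le n$.
- If $\pi(w,x_1,\dots,x_j)$ for a predicate $\pi$ of $\Pi$, then the $x_i$ are names and $\pi(|x_1|,\dots,|x_j|)$ holds in the least model of $\Pi$ on $O_n$.
- If $\mathit{val}(w,\bar g,x)$, then $\bar g$ consists of names, and $x$ belongs to the value of gate $|\bar g|$ in the circuit for $S_{n+1}$.

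Each displayed rule preserves these properties. So does each copied rule, since $|\cdot|$ maps a match of the copy to a match of the original rule over $O_n$. The claim follows by induction on derivations.

*Completeness.* We show by induction on $n$ that $\mathit{succ}$ contains $S_n\times S_{n+1}$. The first rule covers $n=0$. Let $n\ge1$ and $w\in S_n$. Choose $s_i\in S_i$ for $i<n$, and put $s_n=w$.

By induction, $\mathit{succ}(s_i,s_{i+1})$ is derived for all $i<n$. Hence $\mathit{max}(w,s_n)$, $\mathit{next}(w,s_i,s_{i+1})$ and $\mathit{zero}(w,s_0)$ are derived. The map $i\mapsto s_i$ now turns each derivation of $\Pi$ on $O_n$ into a derivation of the copy with parameter $w$.

By induction on the circuit, $\mathit{val}(w,\bar g,x)$ is derived whenever $\bar g$ is the image of a gate and $x$ is in the value of that gate. The last rule then gives $\mathit{succ}(w,x)$ for all $x\in S_{n+1}$.

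*Recursively enumerable sets.* By simulating a counter machine, we can define $W$ by a safe Datalog program over $\mathbb N$ with zero and successor. Replace its variables by tuples, zero by $S_0$, and successor by $\mathit{succ}$. The map $|\cdot|$ shows that the result derives only names of elements of $W$. Conversely, let $n\in W$ and $x\in S_n$. A map $i\mapsto s_i\in S_i$ with $s_n=x$ turns a derivation of $n$ into a derivation of $x$. ∎

*Proof of Lemma 18.* If $\Gamma$ contains a non-trivial equation, take $R$ from Lemma 22(c) and let $S_n=R^{n+1}$. These relations are non-empty. They are disjoint because $R$ is a partial function that strictly increases its argument.

Otherwise, take $L$ and $U$ from Lemma 22. Choose $d,K\ge1$ such that both $L(x)$ and $U(x)$ lie in $(x,Kx]$ for all $x\ge d$. We also choose $d$ so large that each of the two functions with slope greater than $1$ is at least $(1+\varepsilon)x$ for $x\ge d$, for a fixed $\varepsilon>0$.

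Let $R_L=\{(x,y)\mid L(x)\le y\}$ and $R_U=\{(x,y)\mid y\le U(x)\}$. For $i,j\ge1$, monotonicity gives

$$\{(d,d)\}\circ(R_L^{\,i}\cap R_U^{\,j})=\{(d,y)\mid L^i(d)\le y\le U^j(d)\}, \tag{2}$$

where composition is read from left to right.

Put $i_0=1$. Let $j_n$ be least with $U^{j_n}(d)\ge L^{i_n}(d)$, and let $i_{n+1}$ be least with $L^{i_{n+1}}(d)>U^{j_n}(d)$. Let $S_n$ be the relation (2) for $i_n$ and $j_n$. By construction, the $S_n$ are non-empty and pairwise disjoint.

Each interval endpoint is at most $K$ times the previous one. So the endpoints and exponents for $S_n$ have $O(n)$ bits. They can be computed in polynomial time: by division for a function of slope $1$, and by $O(n)$ iterations otherwise. Repeated squaring gives circuits with $O(n)$ gates for $R_L^{\,i_n}$ and $R_U^{\,j_n}$. ∎

*Proof of Proposition 19.* It is undecidable whether a deterministic two-counter machine has a configuration from which it runs forever [13, 16]. Consider such a machine with states $0,\dots,m-1$.

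Let the number $q+m\cdot r\,2^i3^j5^t$, with $r$ coprime to $30$, represent the configuration $(q,i,j)$ at time $t$. Define $g(n)$ to represent the next configuration at time $t+1$, with the same $r$. Put $g(n)=n$ if the configuration is halting or $n<m$. Then $g$ is Presburger-definable, and it has an infinite orbit iff the machine has an infinite run.

Let $R(x,x',y,y')$ state that, for every $n$,

$$(x,x')=(2n,2n+1)\quad\text{implies}\quad(y,y')=(2g(n),2g(n)+1).$$

Suppose that $n_0$ has an infinite orbit, and put $e=(2n_0,2n_0+1)$. The relations $\{(e,e)\}\circ R^{n+1}$ are distinct singletons, so $\{R\}$ has efficient names. By Theorem 17 and Lemma 3(b), relevance is undecidable.

Suppose instead that all orbits are finite. Given a pure program and a fact with numbers at most $C$, compute the closure $X$ of $\{0,\dots,C\}$ under $g$. Let $Y=\{2n,2n+1\mid n\in X\}$, and choose an even number $z>\max Y$. Let $h$ fix $Y$ and map all other numbers to $z$.

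The map $h$ preserves equalities and the thresholds of the program. It also preserves $R$. Indeed, if $(h(x),h(x'))=(2n,2n+1)$, then $n\in X$ and $h$ fixes $x$ and $x'$, and hence it also fixes $y$ and $y'$. So it suffices to evaluate the program over the finite set $Y\cup\{z\}$. By Lemma 3(a), relevance is decidable. ∎

## D Proofs for Section 6

*Proof of Theorem 20.* The proofs of Lemma 3 and Theorem 12 apply unchanged over $\mathbb Z$. It therefore suffices to prove three claims.

1. A positive gap lets $\Gamma$ count down, and a negative gap lets it count up.
2. If $\Gamma$ is not simple, then it counts both up and down.
3. If $\Gamma$ is simple and its gaps are all $\ge0$ or all $\le0$, then Presburger formulas for the relations defined by pure programs are computable. If all gaps are $\ge0$, then pure programs converge.

*Claim 1.* Eliminating $z$ from $y+z\ge c\wedge x+z\le c'$ gives $x+(c-c')\le y$. So $x+\gamma\le y$ is definable for every gap $\gamma$. Restricted to $\mathbb N$, this inequality is forcing if $\gamma>0$ and yielding if $\gamma<0$. Lemma 14 applies.

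*Claim 2.* Suppose that $\Gamma$ has a skew inequality. Restricting it to non-negative values gives a constraint (1) over $\mathbb N$. Restricting it to non-positive values and changing signs gives the constraint in which the lists $\bar a$ and $\bar b$ are exchanged.

If there are at least three variables, then one of these two constraints has $k\ge2$ and the other has $l\ge2$. If there are two variables, then $a_1\ne b_1$, so one constraint is forcing and the other is yielding. In both cases, Lemma 14 shows that $\Gamma$ counts up and down.

Otherwise, $\Gamma$ has a positive and a negative inequality, at least one of which does not have the left side $x+y$. Keep two variables in each and fix the others. This gives

$$a_1x+a_2z\ge e\qquad\text{and}\qquad b_1y+b_2z\le e'.$$

Eliminating $z$ defines $y\le f(x)$, where $f$ is monotone and $f(x)=sx+O(1)$ with $s=a_1b_2/(a_2b_1)$.

If one of the two inequalities has distinct coefficients, we choose the variables so that $s>1$. For large $d$, we then have $f(x)>x$ for $x\ge d$ and $f(x)<x$ for $x\le-d$. Under $E(x,y)\Leftrightarrow y\le f(x)$, the number $f^n(d)$ has distance $n$ from $d$, so $\Gamma$ counts up. Let $D(y,x)\Leftrightarrow y\le f(x)\wedge x\le-d$. Its paths are strictly increasing and bounded by $-d$, so $n\le\nu_D(f^n(-d))<\infty$. Hence $\Gamma$ counts down.

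If neither inequality has distinct coefficients, then all coefficients are $1$, and one inequality has a third variable. By choosing its value, we can give $e-e'$ either sign and argue as in Claim 1.

*Claim 3.* First suppose that $\Gamma$ does not have both positive and negative inequalities. Changing the sign of all values exchanges these two kinds and preserves the gaps. So we may assume one of two situations: all gaps are $\ge0$ and there is no positive inequality, or all gaps are $\le0$ and there is no negative inequality.

Substitute $x=w+x'$ for every variable, where $x'\in\mathbb N$ and $w$ is a common integer offset. Differences and equalities are unchanged. Every other atom, including a threshold, becomes

$$\sum a_ix_i'\le z\qquad\text{or}\qquad z\le\sum a_ix_i',\qquad\text{where } z=c-w\sum a_i.$$

Treat each such $z$ as a new variable over $\mathbb N$, added as an argument to all IDB atoms. The resulting program over $\mathbb N$ uses only lower bounds in the first situation and only upper bounds in the second.

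A proof tree has finitely many values. So a fact has a proof tree of height $n$ over $\mathbb Z$ iff, for some $w$ that makes all its shifted arguments and all $z$ non-negative, the shifted fact has one over $\mathbb N$. By Lemma 9 and Theorems 7 and 8, we obtain Presburger formulas by quantifying over $w$. In the first situation, we also obtain convergence.

Now suppose that both kinds occur, as $x+y\ge c$ and $x+y\le c'$. If all gaps are $\ge0$, choose an integer $s$ with $c\ge s\ge c'$ for all these constants. If all gaps are $\le0$, choose $s$ with $c\le s\le c'$. Every integer can be written as

$$\lceil s/2\rceil+x'\qquad\text{or}\qquad\lfloor s/2\rfloor-x'$$

with $x'\in\mathbb N$. For even $s$, we require $x'\ge1$ in the second form, which makes the representation unique. Split all predicates and rules according to the forms of their variables.

A difference between variables of the same form remains a difference with the same constant. A sum constraint on variables of different forms becomes a difference with constant $c-s$ or $s-c'$. All other atoms become equalities, thresholds or trivial constraints. So the resulting program over $\mathbb N$ uses only lower bounds if all gaps are $\ge0$, and only upper bounds if all gaps are $\le0$. It has the same stages as the original program, up to the encoding. The claim again follows from Lemma 9 and Theorems 7 and 8. ∎
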